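\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem*{Notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bt}{\overline{\tau}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Almost Sure Stabilization of Reaction-Diffusion PDEs under Unknown Stochastic Jump Delays: an Iterated-Logarithm Threshold on the Transition Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a one-dimensional reaction-diffusion partial differential equation (PDE) with a known, arbitrarily large reactivity $\lambda$. Its boundary input passes through an unknown stochastic pure-jump delay with a known upper bound $\bt$, and only the noise-free flux at the opposite boundary is measured. We construct a linear periodic controller that sends a probe, records the echo and plays it backwards, so that the delay cancels in every cycle during which it is constant. If the transition rate of the delay is bounded, this controller brings the state exactly to zero in finite time with probability one, however large the jumps and the rate are. It also makes the moments of order $p\le c/(1+\lambda)$ decay exponentially, and for some bounded-rate Markov delay no causal controller improves on the order $1/\lambda$. We then allow small jumps to accumulate. Suppose that jumps larger than $\eps$ occur at rate at most $Q(\eps)=O(\eps^{-\beta})$, $\beta<1$, and let $\gamma=\liminf_{\eps\to0}Q(\eps)/\ln\ln(1/\eps)$. If $\gamma\bt<1$, then for every $\lambda$ one controller of the same type gives almost sure super-exponential convergence for all such delays. If $\gamma\bt>1$, then there is such a delay, which is a Markov process, for which the closed loop is almost surely unstable under every causal controller once $\lambda$ is large. The case $\gamma\bt=1$ is left open. Mean-square stability is obtained only under a smallness condition.
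\end{abstract}

\section{Introduction}
\subsection{Parabolic PDEs with input delays}
A known constant delay at the boundary of an unstable reaction-diffusion PDE can be compensated exactly, whatever its length, by the backstepping predictor of \cite{Krstic}. Later designs treat unknown constant delays \cite{WQD}, output feedback \cite{KF,LP} and small time-varying perturbations of the delay \cite{LPS}.

Guan, Qi and Diagne \cite{GQD} considered a delay that jumps according to a finite-state Markov chain with rates bounded by $q^\star$. They keep the full-state predictor of \cite{Krstic}. Their stability theorem asks the mean-square distance between the delay and a known nominal value to be below a tolerance that depends on the reactivity $\lambda$ and on $q^\star$. They point to control design for PDEs with stochastic delays as open, and to boundary measurement as the next step. Their tolerance also raises a more basic question. Which of the three quantities, jump size, reactivity and transition rate, limits what feedback can achieve?

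\subsection{Finite-dimensional systems with uncertain and random delays}
The analysis of \cite{GQD} builds on that of Kong and Bresch-Pietri \cite{KBP} for ODEs. Robustness results for predictors restrict the size of the delay perturbation \cite{KBP,KK} or the frequency of its jumps \cite{BMP}. A small-mismatch condition is also used in recent work on Markov-jumping hyperbolic PDEs with input delay \cite{ZCYL}. Time-invariant linear controllers have a finite delay margin for exponentially unstable plants \cite{MM}. Periodic controllers do not \cite{MD}, and they can also tolerate sufficiently infrequent jumps of the delay \cite{GM}. For nilpotent plants, fixed-time stabilization under an unknown constant delay is obtained in \cite{ZF}.

Almost sure stabilization can be much less demanding than worst-case stabilization, as shown in \cite{CM} for randomly switched actuators. The work closest in spirit to ours is the theory of control capacity of Ranade and Sahai \cite{RS}, for scalar discrete-time systems with i.i.d.\ actuator gains. They observe that a nonzero atom in the law of the gain makes the logarithmic capacity infinite, since the controller can bet on the atom until it wins. We use this betting principle. Their converse results rely on the channel being memoryless. A jumping delay has memory, and it repeats, skips and reorders the input, so a different argument is needed.

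\subsection{Contributions}
We assume that $\lambda$ and an upper bound $\bt$ on the delay are known, that the delay moves only by jumps, and that $u_x(0,t)$ is measured without noise. The delay is not measured, and its values and law are unknown.
\begin{itemize}
\item For bounded transition rates, none of the three quantities limits almost sure stabilization. One linear periodic controller, built from $\lambda$ and $\bt$ alone, gives finite-time extinction with probability one (Theorem~\ref{th:bounded}). This covers the Markov chains of \cite{GQD} without any closeness to a nominal delay.
\item The reactivity limits which moments can be stabilized. The controller stabilizes the moments of order up to $c/(1+\lambda)$. Over the class of delays with a given rate bound, this order is optimal among all causal controllers as $\lambda\to\infty$ (Theorem~\ref{th:moment}).
\item Almost sure stabilization is limited by the rate of \emph{small} jumps. Let jumps larger than $\eps$ have rate at most $Q(\eps)=O(\eps^{-\beta})$, $\beta<1$, and let $\gamma=\liminf_{\eps\to0}Q(\eps)/\ln\ln(1/\eps)$. If $\gamma\bt<1$, all such delays can be compensated for every $\lambda$ (Theorem~\ref{th:below}). If $\gamma\bt>1$, one such delay defeats every causal controller for all large $\lambda$, even a nonlinear one that observes the full state and the delay (Theorem~\ref{th:above}).
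\end{itemize}
To our knowledge, this threshold has no counterpart in the literature, even for scalar ODEs. The design combines three known ideas: time reversal, as used in acoustics \cite{Fink}, act-and-wait scheduling \cite{Ins}, and the flat parametrization of the heat equation \cite{LMR}. The converse propagates a singular integral of the trajectory from one jump to the next. It adapts Kaufman's energy method for projections \cite{Kau} by means of a maximal inequality.

Section~\ref{s:design} states the problem and constructs the controller. Section~\ref{s:wp} establishes well-posedness and pathwise estimates. Sections~\ref{s:stab} and~\ref{s:instab} prove the positive and negative results. Examples and conclusions follow in Sections~\ref{s:ex} and~\ref{s:con}.

\begin{Notation}
$\|\cdot\|$ is the norm of $L^2(0,1)$, and $u(t)=u(\cdot,t)$. Convolution in time is denoted by $*$, with functions extended by zero. The length of an interval $J$ is $|J|$, and $\ln^+x=\max\{\ln x,0\}$. The constant $C$ may change from line to line. It never depends on $\lambda$, on the initial state or on time, and in Section~\ref{s:instab} and the appendices it does not depend on the controller.
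\end{Notation}

\section{Time-Reversal Boundary Control Design}\label{s:design}
\subsection{Problem statement}
For $\lambda>0$ and a deterministic $u_0\in L^2(0,1)$, consider
\begin{equation}\label{plant}
\begin{aligned}
u_t(x,t)&=u_{xx}(x,t)+\lambda u(x,t),\qquad u(x,0)=u_0(x),\\
u(0,t)&=0,\qquad u(1,t)=V(t):=U(t-\tau(t)),\qquad y(t)=u_x(0,t),
\end{aligned}
\end{equation}
where $U$ is the control, $U(t)=0$ for $t<0$, and $y$ is the measurement. Fix $\bt>0$ and a nonincreasing function $Q:(0,\infty)\to[0,\infty)$ such that $Q(\eps)=O(\eps^{-\beta})$ as $\eps\to0$, for some $\beta\in(0,1)$.

\begin{Assumption}\label{a1}
The delay $\tau$ is right-continuous with left limits, is adapted to a filtration $(\mathcal F_t)$, and takes values in $[0,\bt]$. It moves only by jumps: $\tau(t)=\tau(0)+\sum_{0<s\le t}(\tau(s)-\tau(s-))$, with an absolutely convergent sum.
\end{Assumption}

\begin{Assumption}\label{a2}
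For each $\eps>0$, jumps of modulus greater than $\eps$ occur at rate at most $Q(\eps)$. That is, their number in $(0,t]$ minus $Q(\eps)t$ is a supermartingale.
\end{Assumption}

We denote this class of delays by $\mathcal D(\bt,Q)$ and put
\begin{equation}\label{gamma}
\gamma=\liminf_{\eps\to0}\frac{Q(\eps)}{\ln\ln(1/\eps)}\in[0,\infty].
\end{equation}
A constant $Q\equiv q^\star>0$ gives the class $\mathcal D(\bt,q^\star)$ of bounded-rate delays, for which $\gamma=0$. It contains every Markov chain on finitely many points of $[0,\bt]$ with $|q_{ij}(t)|\le q^\star$ for all $i,j$, which is the model of \cite{GQD}.

For locally bounded $V$, the solution of \eqref{plant} is $u=\sum_{n\ge1}w_n(t)\sqrt2\sin(n\pi x)$, where
\begin{equation}\label{modes}
\dot w_n=a_nw_n+b_nV,\qquad a_n=\lambda-n^2\pi^2,\qquad b_n=\sqrt2(-1)^{n+1}n\pi .
\end{equation}
It belongs to $C([0,\infty);L^2(0,1))$ and is smooth for $0\le x<1$, $t>0$.

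\subsection{Probing signal and controller design}
Fix an integer $N\ge1$ and let $h=\bt/N$. We use two classical constructions.

First, by \cite{FR}, there are $\theta_n^0\in L^2(0,h)$ with $\int_0^h\theta_n^0(t)e^{-k^2\pi^2t}dt=\delta_{nk}$ and $\|\theta_n^0\|_{L^2(0,h)}\le Ce^{Cn}$. The functions $\theta_n(t)=e^{-\lambda t}\theta_n^0(t)$ therefore satisfy
\begin{equation}\label{bio}
\int_0^h\theta_n(t)e^{a_kt}dt=\delta_{nk},\qquad \|\theta_n\|_{L^2(0,h)}\le Ce^{Cn}.
\end{equation}

Second, let $\chi_0\ge0$ be a function of Gevrey order $3/2$ with support in $[0,h]$ and integral one, such as a multiple of $\exp(-t^{-2}(h-t)^{-2})$. As in \cite{LMR}, the series
\[
W(x,t)=e^{\lambda t}\sum_{k\ge0}\frac{x^{2k+1}}{(2k+1)!}\chi_0^{(k)}(t)
\]
converges with all its derivatives. It solves $W_t=W_{xx}+\lambda W$ with $W(0,t)=0$, and it vanishes for $t\notin(0,h)$. Define
\begin{equation}\label{chi}
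\psi(t)=W(1,t),\qquad \chi(t)=W_x(0,t)=e^{\lambda t}\chi_0(t),\qquad
\hat\chi_n=\int_0^he^{a_nt}\chi(t)dt\ge e^{-n^2\pi^2h}.
\end{equation}
The boundary input $\psi$ thus produces the output $\chi$ and leaves no trace in the state after time $h$.

A \emph{cycle with horizon} $D\in(0,\bt]$ has four phases. Time is counted from the start of the cycle, and
\[
T_m=D+4h,\qquad T_e=2D+6h,\qquad T_c=T_e+\bt .
\]
\begin{enumerate}
\item \emph{Observe.} On $[0,2h]$, set $U=0$ and compute
\begin{equation}\label{g}
Y_n=\int_0^h\theta_n(s)y(h+s)ds,\qquad
g=\sum_{n\ge1}\frac{(-1)^ne^{a_n(T_e-h)}}{2n^2\pi^2\hat\chi_n}\,Y_n\theta_n .
\end{equation}
\item \emph{Probe.} On $(2h,T_m]$, set $U(t)=(\psi*g)(t-2h)$. Record the echo
\begin{equation}\label{echo}
\tilde y(t)=y(t)-\sum_{n\ge1}Y_ne^{a_n(t-h)},\qquad 2h\le t\le T_m .
\end{equation}
\item \emph{Replay backwards.} On $(T_m,T_e]$, set $U(t)=\tilde y(2T_m-t)$.
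\item \emph{Wait.} On $(T_e,T_c]$, set $U=0$.
\end{enumerate}
The controller $\mathcal K_N$ runs the cycles with horizons $h,2h,\dots,Nh$ in turn, and repeats. It is linear and periodic, and it depends only on $\lambda$, $\bt$ and $N$. In particular, $\mathcal K_1$ repeats a single cycle of length $9\bt$.

\begin{Remark}
The probe is chosen so that its echo is a null control written backwards. A constant delay $d\le D$ makes the echo late by $d$. Reversal turns this lag into a lead, and the second passage through the delay removes the lead.
\end{Remark}

\section{Well-posedness Study}\label{s:wp}

\begin{Lemma}\label{l:max}
If $u_0=0$, then $\|u(t)\|$ and $|y(t)|$ are at most $e^{\lambda t}\|V\|_{L^\infty(0,t)}$.
\end{Lemma}
\begin{proof}
The function $xe^{\lambda t}$ solves the PDE and is at least $1$ at $x=1$. For smooth $V$ vanishing near $t=0$, the maximum principle gives $|u(x,t)|\le xe^{\lambda t}\|V\|_{L^\infty(0,t)}$. By \eqref{modes}, this bound passes to bounded almost everywhere limits of such inputs. Both claims follow from it.
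\end{proof}

\begin{Proposition}\label{p:cycle}
For every measurable delay with values in $[0,\bt]$, the loop formed by \eqref{plant} and $\mathcal K_N$ has a unique solution, and $U$ is locally bounded. There is $C_0>0$, depending only on $\bt$ and $N$, such that with $M=e^{C_0(1+\lambda)}$ the following holds in each cycle, in its local time:
\begin{align}
\|u(t)\|+|U(t)|&\le M\|u(0)\|,&&0\le t\le T_c,\label{growth}\\
\|u(T_c)\|&\le M\|u(0)\|\sup_{0\le t\le T_c}|\tau(t)-d|,&&0\le d\le D.\label{contract}
\end{align}
If $|\tau-d|\le h$ throughout the cycle, the supremum in \eqref{contract} may be restricted to $[d+h,T_e+h]$.
\end{Proposition}
\begin{proof}
By \eqref{bio} and \eqref{chi}, the series in \eqref{g} and \eqref{echo} define bounded linear maps of $y|_{[h,2h]}\in L^2(h,2h)$ into $L^2(0,h)$ and $C([2h,T_m])$. In each phase, $U$ is a bounded function determined by the measurements of earlier phases. Existence and uniqueness follow phase by phase.

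Each cycle is preceded by an interval of length $\bt$ on which $U=0$, so $V=0$ on $(0,2h]$. Hence $y(h+s)=\sum_n\sqrt2n\pi w_n(h)e^{a_ns}$ for $0\le s\le h$, and
\[
Y_n=\sqrt2n\pi e^{a_nh}w_n(0).
\]
Thus $g$ depends only on $u(0)$, and $\|g\|_{L^2(0,h)}\le Ce^{\lambda T_e}\|u(0)\|$. Moreover, $\tilde y$ is the output that $V$ generates from the zero state. The function $f=\chi*g$ is smooth and supported in $[0,2h]$. By \eqref{bio} and \eqref{g},
\begin{equation}\label{moment}
b_n\int_0^{2h}e^{a_ns}f(s)ds=b_n\hat\chi_n\int_0^he^{a_ns}g(s)ds=-e^{a_nT_e}w_n(0).
\end{equation}

\emph{Constant delay.} Let $\tau\equiv d\in[0,D]$, and mark the resulting signals with a superscript $d$. The probe adds $(W(x,\cdot)*g)(t-2h-d)$ to the state, and this term vanishes for $t\ge T_m$. Its echo is $f(t-2h-d)$, which is supported in $[2h,T_m]$. Since $T_e=2T_m-2h$, we have on the whole cycle
\[
U^d(t)=(\psi*g)(t-2h)+f(T_e-d-t),\qquad V^d(t)=(\psi*g)(t-2h-d)+f(T_e-t).
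\]
By \eqref{modes} and \eqref{moment}, $u^d(T_e)=0$. Since $V^d$ vanishes after $T_e$, also $u^d(T_c)=0$. The function $U^d$ is smooth and supported in $[2h,T_e-d]$, and
\begin{equation}\label{C1}
\sup|U^d|+\sup|\dot U^d|\le e^{C(1+\lambda)}\|u(0)\|.
\end{equation}

\emph{General delay.} Let $\tilde V(t)=U^d(t-\tau(t))-U^d(t-d)$ and $S=\sup_{[0,T_c]}|\tilde V|$. We have $U=U^d$ outside the replay phase, so $V-V^d=\tilde V$ on $(0,T_m]$. Lemma~\ref{l:max} then gives $|U-U^d|\le e^{\lambda T_m}S$ during the replay. Hence $|V-V^d|\le(1+e^{\lambda T_m})S$ on $(0,T_c]$, and a second use of Lemma~\ref{l:max} gives
\[
\|u(t)-u^d(t)\|\le2e^{2\lambda T_c}S,\qquad 0\le t\le T_c .
\]
Now $S\le\sup|\dot U^d|\,\sup|\tau-d|$ and $\|u^d(t)\|\le e^{\lambda t}(\|u(0)\|+\sup|U^d|)$. With \eqref{C1}, these bounds give \eqref{growth} and \eqref{contract}. Finally, if $|\tau-d|\le h$, then both terms of $\tilde V(t)$ vanish for $t\notin[d+h,T_e+h]$.
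\end{proof}

\section{Stability Analysis}\label{s:stab}

\begin{theorem}\label{th:bounded}
Consider \eqref{plant} under $\mathcal K_1$, with any $\lambda>0$, $q^\star>0$, $u_0\in L^2(0,1)$ and $\tau\in\mathcal D(\bt,q^\star)$. There is an almost surely finite time $T_0$ after which $u$ and $U$ vanish, and
\[
\Prob(T_0>9k\bt)\le\big(1-e^{-9q^\star\bt}\big)^k,\qquad k\in\mathbb N .
\]
Moreover, there is $c>0$, depending only on $\bt$ and $q^\star$, such that
\[
\E\big(\|u(t)\|+|U(t)|\big)^p\le3e^{-ct}\|u_0\|^p,\qquad t\ge0,\quad 0<p\le\frac{c}{1+\lambda}.
\]
\end{theorem}

\begin{theorem}\label{th:below}
Suppose that $\gamma\bt<1$, and choose $N$ with $\gamma\bt(1+8/N)<1$. For any $\lambda>0$, $u_0\in L^2(0,1)$ and $\tau\in\mathcal D(\bt,Q)$, the solution of \eqref{plant} under $\mathcal K_N$ satisfies
\[
\lim_{t\to\infty}\frac1t\ln\big(\|u(t)\|+|U(t)|\big)=-\infty\qquad\text{almost surely.}
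\]
\end{theorem}

Both proofs need a lower bound on the probability that the delay is nearly constant. Let $\kappa=(1-\beta)/2$, and let $\mathrm{TV}(t,T)$ be the sum of the moduli of the jumps of $\tau$ in $(t,t+T]$.

\begin{Lemma}\label{l:quiet}
Let $\tau\in\mathcal D(\bt,Q)$ and $0<\eps\le1$. Given $\mathcal F_t$, the probability that no jump in $(t,t+T]$ exceeds $\eps$ in modulus is at least $e^{-TQ(\eps)}$. Moreover,
\[
\Prob\big(\mathrm{TV}(t,T)\le\eps^\kappa\mid\mathcal F_t\big)\ge e^{-TQ(\eps)}-CT\eps^\kappa .
\]
\end{Lemma}
\begin{proof}
Cut $(t,t+T]$ into $n>TQ(\eps)$ equal parts. Given the past, each part contains such a jump with probability at most $TQ(\eps)/n$. The first probability is therefore at least $(1-TQ(\eps)/n)^n$, and we let $n\to\infty$.

Next, the sum of $\min\{|\tau(s)-\tau(s-)|,\eps\}$ over $s\in(t,t+T]$ has conditional mean at most $T\int_0^\eps Q\le CT\eps^{2\kappa}$. By Markov's inequality, it exceeds $\eps^\kappa$ with probability at most $CT\eps^\kappa$. This sum equals $\mathrm{TV}(t,T)$ when no jump exceeds $\eps$.
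\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
Here $D=\bt$ and $T_c=9\bt$. Letting $\eps\to0$ in the first part of Lemma~\ref{l:quiet} shows that, given the past, the delay is constant over a cycle with probability at least $p_0=e^{-9q^\star\bt}$. By \eqref{contract}, such a cycle ends with $u=0$. By \eqref{growth}, $u$ and $U$ then remain zero. This proves the tail bound.

The same estimates give
\[
\E\big[\|u((k+1)T_c)\|^p\mid\mathcal F_{kT_c}\big]\le(1-p_0)M^p\|u(kT_c)\|^p .
\]
If $p\le p_0/(2C_0(1+\lambda))$, then $M^p\le e^{p_0/2}$ and $(1-p_0)M^p\le e^{-p_0/2}$. Iterating, and using \eqref{growth} within the last cycle, we bound the moment by $e^{p_0}e^{-p_0t/(2T_c)}\|u_0\|^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:below}]
Let $T_p$ be the period of $\mathcal K_N$, and let $T_1=\bt+8h$. Choose $\gamma_1>\gamma$ with $\gamma_1T_1<1$. By \eqref{gamma}, there are $\eps_j=e^{-L_j}\downarrow0$ with $L_j\ge1$ and $Q(\eps_j)\le\gamma_1\ln L_j$. After discarding finitely many terms, we have $\eps_j^\kappa\le h/6$ and, by Lemma~\ref{l:quiet},
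\begin{equation}\label{quiet}
\Prob\big(\mathrm{TV}(t,T)\le\eps_j^\kappa\mid\mathcal F_t\big)\ge\tfrac12L_j^{-\gamma_1T},\qquad 0\le T\le T_p,\quad j\ge1 .
\end{equation}

Fix $j$ and consider the period $[kT_p,(k+1)T_p]$. Let $d_0=\tau(kT_p)$, and let $D$ be the smallest horizon with $D\ge\min\{\bt,d_0+h/2\}$. Then $D\le d_0+3h/2$. Let $I$ be the interval $[D-h,T_e+h]$ in the local time of the cycle with horizon $D$. It lies in that cycle, it is $\mathcal F_{kT_p}$-measurable, and $|I|=D+8h\le T_1$.

Let $G_k$ be the event that the total variation of $\tau$ is at most $\eps_j^\kappa$ on $I$, and at most $\eps_1^\kappa$ on each of the two remaining parts of the period. Three successive uses of \eqref{quiet} give
\[
\Prob(G_k\mid\mathcal F_{kT_p})\ge c_0L_j^{-\gamma_1T_1},\qquad c_0=\tfrac18L_1^{-\gamma_1T_p}.
\]
On $G_k$, the delay varies by at most $h/2$ over the period. Let $d$ be its value at the left end of $I$. Then $d\le D$ and $d+h\ge d_0+h/2\ge D-h$, so $[d+h,T_e+h]\subset I$. Apply the last statement of Proposition~\ref{p:cycle} to this cycle when $G_k$ occurs, and \eqref{growth} in all other cases. This gives
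\[
\|u((k+1)T_p)\|\le M^N\exp(-\kappa L_j\mathbf 1_{G_k})\,\|u(kT_p)\| .
\]
By the strong law for bounded martingale differences, the lower frequency of the events $G_k$ is almost surely at least $c_0L_j^{-\gamma_1T_1}$. Therefore
\[
\limsup_{k\to\infty}\frac1k\ln\|u(kT_p)\|\le N\ln M-\kappa c_0L_j^{1-\gamma_1T_1}\qquad\text{almost surely.}
\]
The right side tends to $-\infty$ as $j\to\infty$. Intermediate times are covered by \eqref{growth}.
\end{proof}

\begin{Remark}\label{r:ms}
Suppose that $\tau\in\mathcal D(\bt,q^\star)$ takes its values in an unknown interval of length $\delta$. A cycle of $\mathcal K_1$ contains a jump with conditional probability at most $\min\{1,9q^\star\bt\}$. By \eqref{growth} and \eqref{contract}, $\mathcal K_1$ gives mean-square exponential stability whenever $M^2\delta^2\min\{1,9q^\star\bt\}<1$. Theorem~\ref{th:moment} shows that no controller achieves this on the whole class without some restriction.
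\end{Remark}

\section{Instability Analysis}\label{s:instab}
A \emph{causal controller} is a jointly measurable rule that assigns a locally bounded input $U$ to each delay path, such that $U(t)=0$ for $t<0$ and $U(t)$ depends only on $\tau|_{[0,t]}$. The rule may depend on $\lambda$, on $u_0$ and on the law of the delay. Every state or output feedback that is well posed for all delay paths, with locally bounded input, defines such a rule. Independent randomization is covered by conditioning on the random seed.

\begin{theorem}\label{th:above}
Suppose that $\gamma\bt>1$. There are a time-homogeneous Markov delay $\tau\in\mathcal D(\bt,Q)$ and a constant $\lambda_0$ with the following property. For every $\lambda>\lambda_0$, every $u_0$ with $w_1(0)\ne0$ and every causal controller,
\[
\limsup_{t\to\infty}\frac1t\ln\|u(t)\|\ge\lambda-\lambda_0\qquad\text{almost surely.}
\]
\end{theorem}

\begin{theorem}\label{th:moment}
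Let $\tau\in\mathcal D(\bt,q^\star)$ start at $\bt$ and be redrawn, independently and uniformly on $[\bt/2,\bt]$, at the times of a Poisson process of rate $q^\star$. There is $C_1$, depending only on $\bt$ and $q^\star$, with the following property. If $\lambda\ge C_1$, $p\ge C_1/\lambda$ and $w_1(0)\neq0$, then $\sup_{t\ge0}\E\|u(t)\|^p=\infty$ for every causal controller.
\end{theorem}

The proofs use only the first mode $X=w_1$, which satisfies $\dot X=aX+b_1V$ with $a=\lambda-\pi^2$, and $|X|\le\|u\|$. We assume $a\ge1$ and fix a causal controller.

\subsection{The effect of one jump}
A constant input passes through any delay unchanged. So a jump does harm according to how much the trajectory moves, and we need a measure of this that is valid for arbitrarily rough inputs.

Fix $\ell>0$ and $0<\eta<\ell/4$, and consider only delay paths bounded below by $\ell$. Write $X[\tau]$ for the first mode along the path $\tau$. For $s\ge\eta$, define the \emph{flatness}
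\[
\Pi(\tau,s)=\int_{-\eta}^{\eta}\big|X[\tau](s+r)-X[\tau](s)\big|^{-1/2}dr\in(0,\infty].
\]
Small flatness forces a large state. Indeed, Jensen's inequality gives, for every $p>0$,
\begin{equation}\label{jensen}
\Big(\frac{\eta}{\Pi(\tau,s)}\Big)^{2p}\le\frac1\eta\int_{s-\eta}^{s}\big|X[\tau](t)-X[\tau](s)\big|^pdt .
\end{equation}
Let $C_\eta=\int_{-\eta}^\eta|e^r-1|^{-1/2}dr$. Since $X(t)=e^{at}X(0)$ on $[0,\ell]$ and $|e^{ar}-1|\ge|e^r-1|$,
\begin{equation}\label{start}
\Pi(\tau,s)\le C_\eta|X(0)|^{-1/2},\qquad\eta\le s\le2\eta .
\end{equation}

For a finite measure $\mu$ on $\mathbb R$, let $\mathcal I\mu(x)=\int|x-z|^{-1/2}\mu(dz)$. The next lemma is a form of the classical weak-type maximal inequality. Its proof is in Appendix~\ref{app:A}.

\begin{Lemma}\label{l:pot}
For finite measures $\mu_1,\mu_2$ on $\mathbb R$ and $\alpha>0$, we have $\mu_1\{\mathcal I\mu_2>\alpha\,\mathcal I\mu_1\}\le2\mu_2(\mathbb R)/\alpha$.
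\end{Lemma}

Let $\tau\oplus_s\phi$ be the path that equals $\tau$ on $[0,s)$ and $\phi(\cdot-s)$ afterwards. From now on, a ratio of two flatness values is set to zero if its denominator is infinite.

\begin{Lemma}\label{l:splice}
Let $t\ge\eta$, let $J\subset[t,t+\eta]$ be an interval, and let $\eta<v<\ell-2\eta$. Let $\tau$ and $\phi_s$, $s\in J$, be delay paths such that $\phi_s(r)-s$ does not depend on $s$ for $0\le r\le v+\eta$. Then
\[
R(s)=e^{av/2}\,\frac{\Pi(\tau\oplus_s\phi_s,\,s+v)}{\Pi(\tau,s)}
\qquad\text{satisfies}\qquad
\int_JR(s)^{1/2}ds\le\sqrt{8C_\eta|J|}.
\]
\end{Lemma}
\begin{proof}
Write $X=X[\tau]$ and $X_s=X[\tau\oplus_s\phi_s]$. By causality, $X_s(s)=X(s)$. At time $s+r$, with $0\le r\le v+\eta$, the spliced path applies the input issued at time $s+r-\phi_s(r)$. This time does not depend on $s$, and it is at most $t+2\eta+v-\ell<t$. The input issued then is determined by $\tau|_{[0,t)}$, so it does not depend on $s$ either. Consequently,
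\[
X_s(s+r)=e^{ar}X(s)+A(r),\qquad0\le r\le v+\eta,
\]
with $A$ independent of $s$. For $0<|r|\le\eta$, it follows that
\[
X_s(s+v+r)-X_s(s+v)=e^{av}(e^{ar}-1)\big(X(s)-z(r)\big),\qquad z(r)=\frac{A(v)-A(v+r)}{e^{av}(e^{ar}-1)} .
\]
Let $\mu_2$ be the image under $z$ of the measure $|e^{ar}-1|^{-1/2}dr$ on $[-\eta,\eta]$. Its mass is at most $C_\eta$. Let $\mu_1$ be the image under $X$ of Lebesgue measure on $J$. Since $J\subset[s-\eta,s+\eta]$,
\[
e^{av/2}\,\Pi(\tau\oplus_s\phi_s,s+v)=\mathcal I\mu_2(X(s)),\qquad\Pi(\tau,s)\ge\mathcal I\mu_1(X(s)).
\]
By Lemma~\ref{l:pot}, the set $\{s\in J:R(s)>\alpha^2\}$ has measure at most $\min\{|J|,2C_\eta/\alpha^2\}$. Integrating over $\alpha>0$ proves the claim.
\end{proof}

The lemma says that, between two jumps less than one delay apart, the flatness shrinks by the factor $e^{-av/2}$, up to a random loss that is bounded on average uniformly in $a$ and in the controller. It remains to chain this estimate.

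\subsection{Proof of Theorem~\ref{th:moment}}
Take $\ell=\bt/2$ and $\eta=\ell/6$. Let $\Omega_n$ be the event that there is exactly one jump in each interval $((2k-1)\eta,2k\eta]$, $1\le k\le n$, and no other jump in $(0,2n\eta]$. Then $\Prob(\Omega_n)=(q^\star\eta e^{-2q^\star\eta})^n$. Given $\Omega_n$, the jump times $s_k$ and the new values $d_k$ are independent and uniform on their intervals.

Let $\tau^k$ be the path that makes only the first $k-1$ jumps, so that $\tau^{k+1}=\tau^k\oplus_{s_k}d_k$. Put
\[
\Pi_k=\Pi(\tau^k,s_k),\qquad R_k=e^{a(s_{k+1}-s_k)/2}\,\Pi_{k+1}/\Pi_k .
\]
For $k<n$, let $v=s_{k+1}-s_k\in(\eta,3\eta)$ and $\xi=s_k-d_k$. Given $\Omega_n$ and $\tau^k$, the triple $(s_k,v,\xi)$ has density at most $1/(\eta^2\ell)$, and $\xi$ ranges over an interval of length $\ell+\eta$. For fixed $v$ and $\xi$, apply Lemma~\ref{l:splice} with $\phi_s\equiv s-\xi$ and $J=((2k-1)\eta,2k\eta]\cap[\xi+\ell,\xi+\bt]$. This gives $\E[R_k^{1/2}\mid\Omega_n]\le C$.

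In particular, by \eqref{start} and induction, $\Pi_1,\dots,\Pi_n$ are almost surely finite on $\Omega_n$. Since $\ln^+R\le2R^{1/2}$, Markov's inequality shows that $\sum_{k<n}\ln^+R_k\le Cn$ with conditional probability at least $1/2$. On that event, \eqref{start} and $s_n-s_1\ge(2n-3)\eta$ give
\[
(\eta/\Pi_n)^2\ge c_1e^{(2a\eta-C)n},
\]
where $c_1>0$ does not depend on $n$.

Let $S=\sup_t\E|X(t)|^p$. The paths $\tau^n$ and $\tau$ agree before $s_n$, so \eqref{jensen} gives, on $\Omega_n$,
\[
(\eta/\Pi_n)^{2p}\le2^p\Big(|X(s_n)|^p+\frac1\eta\int_{(2n-2)\eta}^{2n\eta}|X(t)|^pdt\Big).
\]
Since $X$ is continuous and adapted, the sum of $|X|^p$ over the jump times in $((2n-1)\eta,2n\eta]$ has mean at most $q^\star\eta S$. Therefore
\[
2^p(q^\star\eta+2)S\ge\tfrac12c_1^p\Big(q^\star\eta\,e^{-2q^\star\eta}\,e^{p(2a\eta-C)}\Big)^n\qquad\text{for all }n .
\]
If $C_1$ is large, the base exceeds one whenever $\lambda\ge C_1$ and $p\ge C_1/\lambda$. Hence $S=\infty$.\qed

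\subsection{Proof of Theorem~\ref{th:above}}
\emph{The delay.} Choose $\gamma_2$ with $1/\bt<\gamma_2<\gamma$. Choose $\rho\in(0,1/e]$ so small that $\ell=\bt-2\rho$ satisfies $\gamma_2\ell>1$, and that $Q(\eps)\ge\gamma_2\ln\ln(1/\eps)$ on $(0,\rho]$. Let $\eta=\ell/K$, where $K\ge5$ is an integer with $\gamma_2(\ell-4\eta)>1$.

Let $\mathcal N=\{(s_i,\eps_i)\}$ be a Poisson point process on $(0,\infty)\times(0,\rho]$ with intensity $ds\,\nu(d\eps)$, where
\begin{equation}\label{nu}
\nu(d\eps)=\frac{\gamma_2\,d\eps}{\eps\ln(1/\eps)},\qquad\text{so that}\qquad
\nu((\eps,\rho])=\gamma_2\ln\frac{\ln(1/\eps)}{\ln(1/\rho)}\le Q(\eps),\qquad\eps\,\nu(d\eps)\le\gamma_2\,d\eps .
\end{equation}
Let $Z$ jump in the direction of the origin, which it may overshoot:
\begin{equation}\label{Z}
Z(\zeta;t)=\zeta-\sum_{s_i\le t}\eps_i\sgn Z(\zeta;s_i-).
\end{equation}

\begin{Lemma}\label{l:Z}
For $0<|\zeta|\le\rho$, equation \eqref{Z} almost surely has a unique solution that is bounded away from zero on bounded intervals. This solution stays in $[-\rho,\rho]$, and $\E\sup_{t\le\ell}|Z(\zeta;t)|^{-1/4}\le C|\zeta|^{-1/2}$.
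\end{Lemma}

The proof is in Appendix~\ref{app:B}. Put $m=\bt-\rho$ and $\tau(t)=m+Z(\rho;t)$. This is a time-homogeneous Markov process with values in $[\ell,\bt]$. By \eqref{nu}, it belongs to $\mathcal D(\bt,Q)$.

\emph{Pairs of jumps.} Attach to each point $i$ an independent copy $\mathcal N_i$ of $\mathcal N$ as a mark. Let $\mathcal G_t$ be generated by the marked points with $s_i\le t$. Let $\tau^i$ be the path that follows $\tau$ before $s_i$, omits the jump at $s_i$, and then evolves by \eqref{Z} driven by $\mathcal N_i$. For $\eta<s_i<s_j$ and $k\ge1$, define
\[
\Pi_i=\Pi(\tau^i,s_i),\qquad R_{ij}=e^{a(s_j-s_i)/2}\,\frac{\Pi_j}{\Pi_i},\qquad
H_k=\sum_{\substack{k\eta<s_i\le(k+1)\eta\\ \eta<s_j-s_i<\ell-2\eta}}\eps_i\eps_jR_{ij}^{1/10}.
\]
The variable $H_k$ is $\mathcal G_{(k+K)\eta}$-measurable.

\begin{Proposition}\label{p:pair}
For all $k\ge1$, $\E[H_k\mid\mathcal G_{k\eta}]\le C$.
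\end{Proposition}
\begin{proof}
All expectations in this proof are conditional on $\mathcal G_{k\eta}$. We use the Mecke formula \cite[Theorem~4.4]{LaPe}: for a Poisson process $\mathcal P$ with $\sigma$-finite intensity $\Lambda$ and a measurable $F\ge0$,
\[
\E\sum_{x\ne x'\in\mathcal P}F(x,x',\mathcal P)=\iint\E F(x,x',\mathcal P\cup\{x,x'\})\,\Lambda(dx)\Lambda(dx').
\]
Apply it to the marked points after time $k\eta$. We thus insert two points $i=(s,\eps)$ and $j=(s+v,\eps')$ with independent marks.

After the insertion, $\tau^*:=\tau^i$ is driven by $\mathcal N$ before $s$ and by $\mathcal N_i$ afterwards, so it has the conditional law of $\tau$. Furthermore,
\[
\tau^j=\tau^*\oplus_s\big(m+Z'(\zeta;\cdot)\big),\qquad\zeta=\tau^*(s-)-m-\eps\sgn(\tau^*(s-)-m).
\]
Here $Z'$ solves \eqref{Z} driven by the process $\mathcal N'$ formed by the points of $\mathcal N$ in $(s,s+v)$, shifted back by $s$, followed by $\mathcal N_j$. This process is a copy of $\mathcal N$ independent of $\tau^*$. The joint law of $(\tau^*,\mathcal N')$ is thus the same for all $(s,v,\eps,\eps')$, and we may use a single such pair for all of them. The last inequality in \eqref{nu} gives
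\begin{equation}\label{mecke}
\E H_k\le\gamma_2^2\rho\int_\eta^{\ell-2\eta}\E\int_{k\eta}^{(k+1)\eta}\!\!\int_{-\rho}^{\rho}R(s,\zeta)^{1/10}\,d\zeta\,ds\,dv,
\end{equation}
where $R(s,\zeta)=e^{av/2}\,\Pi(\tau^*\oplus_s(m+Z'(\zeta;\cdot)),s+v)/\Pi(\tau^*,s)$. This ratio involves $Z'$ only on $[0,\ell]$.

Let $B(\zeta)=\min\{\eta,\inf_{t\le\ell}|Z'(\zeta;t)|\}$. By Lemma~\ref{l:Z}, almost surely $B(\zeta)>0$ for almost every $\zeta$. We have
\[
R^{1/10}=\big(BR^{1/2}\big)^{1/5}\big(B^{-1/4}\big)^{4/5}\le BR^{1/2}+B^{-1/4}.
\]
By Lemma~\ref{l:Z} again, the term $B^{-1/4}$ contributes at most $C$ to \eqref{mecke}.

For the other term, fix $\tau^*$, $\mathcal N'$ and $v$, and substitute $\zeta=s-\xi$. The new variable $\xi$ ranges over an interval of length $\eta+2\rho$, so it suffices to bound the integral over $s$ for fixed $\xi$. Let
\[
J_0=(k\eta,(k+1)\eta]\cap[\xi-\rho,\xi+\rho],\qquad
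S_n=\{s\in J_0:2^{-n-1}\eta<B(s-\xi)\le2^{-n}\eta\},\quad n\ge0 .
\]
Cut $J_0$ into $2^{n+1}$ equal intervals. Suppose that one of them, $J$, contains a point $s_0\in S_n$. Then $|s-s_0|<B(s_0-\xi)$ for all $s\in J$, so adding $s-s_0$ to $Z'(s_0-\xi;\cdot)$ changes no sign on $[0,\ell]$. By uniqueness,
\[
Z'(s-\xi;r)=Z'(s_0-\xi;r)+s-s_0,\qquad s\in J,\quad0\le r\le\ell .
\]
Lemma~\ref{l:splice} therefore applies on $J$, with $\phi_s=m+Z'(s-\xi;\cdot)$. Summing over the intervals that meet $S_n$, we obtain
\[
\int_{S_n}B(s-\xi)R(s,s-\xi)^{1/2}ds\le2^{n+1}\cdot2^{-n}\eta\cdot\sqrt{8C_\eta2^{-n-1}\eta}\le C2^{-n/2}.
\]
The sum over $n$ is finite, which completes the proof.
\end{proof}

\emph{An infinite chain of jumps.} Since $\nu$ has infinite mass, almost surely every time interval contains jumps. Let $\hat\eps_k$ be the largest jump size in the window $((k+2)\eta,(k+K-2)\eta]$, which has length $\ell-4\eta$. By \eqref{nu},
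\[
\Prob\big(\ln(1/\hat\eps_k)>L\big)=\Big(\frac{L}{\ln(1/\rho)}\Big)^{-\gamma_2(\ell-4\eta)},\qquad L\ge\ln(1/\rho).
\]
Since $\gamma_2(\ell-4\eta)>1$, the variable $\ln(1/\hat\eps_k)$ is integrable. This is where the hypothesis $\gamma\bt>1$ is used.

Along each residue class of $k$ modulo $K$, the $\hat\eps_k$ are i.i.d. Along the same classes, the variables $\ln^+H_k-\E[\ln^+H_k\mid\mathcal G_{k\eta}]$ are martingale differences. Both $\ln^+H$ and $(\ln^+H)^2$ are at most $H$. So, by Proposition~\ref{p:pair}, these differences are bounded in $L^2$ and the conditional means are at most $C$. The two strong laws give
\begin{equation}\label{lln}
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\big(\ln^+H_k+2\ln(1/\hat\eps_k)\big)\le C\qquad\text{almost surely.}
\end{equation}

Select jumps as follows. The first is the largest one in $(\eta,2\eta]$. If the current jump lies in $(k\eta,(k+1)\eta]$, the next is the one that defines $\hat\eps_k$. Label the selected jumps $1,2,\dots$, and let $k_1<k_2<\cdots$ be the indices of their intervals. Then $\eta<s_{n+1}-s_n<\ell-2\eta$, so
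\[
\eps_n\eps_{n+1}R_{n,n+1}^{1/10}\le H_{k_n}<\infty,\qquad\eps_{n+1}=\hat\eps_{k_n}.
\]
By \eqref{start} and induction, every $\Pi_n$ is finite, and
\[
\ln\Pi_n\le\ln\Pi_1+10\ln\frac1{\eps_1}-\frac a2(s_n-s_1)+10\sum_{1\le k\le s_n/\eta}\Big(\ln^+H_k+2\ln\frac1{\hat\eps_k}\Big).
\]
With \eqref{lln}, this gives $\limsup_ns_n^{-1}\ln\Pi_n\le-a/2+C$ almost surely.

Finally, $\tau^n$ agrees with $\tau$ before $s_n$. So \eqref{jensen} yields $2\max_{[s_n-\eta,s_n]}|X|\ge(\eta/\Pi_n)^2$, and hence $\limsup_{t\to\infty}t^{-1}\ln|X(t)|\ge a-2C$. The theorem follows with $\lambda_0=\pi^2+1+2C$.\qed

\section{Examples}\label{s:ex}
The following two examples are analytical.
\begin{itemize}
\item The simulations of \cite{GQD} use $\lambda=11$ and a five-state chain on $\{0.3,0.4,\dots,0.7\}$ with $q^\star=5$. They show the full-state predictor diverging when it is tuned to the delay $0.7$. By Theorem~\ref{th:bounded}, $\mathcal K_1$ with $\bt=0.7$ gives almost sure extinction for this chain, and for every other generator on these values. The guaranteed probability of success per cycle is only $e^{-31.5}$, and the transients can be extremely large. The result establishes feasibility and does not provide a practical tuning.
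\item The Markov delays $m+Z$ defined by \eqref{nu} and \eqref{Z} show the transition within one family. Fix $\rho\le1/e$ with $2\rho<\bt$, take $Q(\eps)=\nu((\eps,\rho])$, and vary the intensity $\gamma_2$. If $\gamma_2<1/\bt$, Theorem~\ref{th:below} gives almost sure stabilization for every reactivity. If $\gamma_2>1/(\bt-2\rho)$, the proof of Theorem~\ref{th:above} shows that every large reactivity defeats all causal controllers. This holds however small the amplitude $\rho$ of the fluctuations is.
\end{itemize}

\section{Conclusion}\label{s:con}
For a reaction-diffusion PDE with known reactivity, a pure-jump input delay with a known upper bound and a bounded transition rate can always be compensated almost surely from one noise-free boundary measurement. Over this class, the moments that can be stabilized are those of order $1/\lambda$, up to constants. When small jumps accumulate, almost sure compensation of the class $\mathcal D(\bt,Q)$ is possible for every $\lambda$ if $\gamma\bt<1$, and impossible for large $\lambda$ if $\gamma\bt>1$.

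The critical case $\gamma\bt=1$ remains open. The delay of Theorem~\ref{th:moment} has a continuum of values, and we have not determined the critical moment of a given finite-state chain. Measurement noise and errors in $\lambda$ have not been treated.

\appendix
\section{Proof of Lemma~\ref{l:pot}}\label{app:A}
By Tonelli's theorem,
\[
\mathcal I\mu(x)=\frac12\int_0^\infty\mu\big((x-r,x+r)\big)\,r^{-3/2}dr .
\]
So if $\mathcal I\mu_2(x)>\alpha\,\mathcal I\mu_1(x)$, some open interval $I$ containing $x$ satisfies $\mu_2(I)>\alpha\mu_1(I)$. A compact set of such points is covered by finitely many of these intervals. In a minimal subcover, no point of the line lies in more than two intervals. The compact set therefore has $\mu_1$-measure at most $2\mu_2(\mathbb R)/\alpha$. Inner regularity of $\mu_1$ gives the result.\qed

\section{Proof of Lemma~\ref{l:Z}}\label{app:B}
The jump sizes are summable on bounded time intervals, because $\int\eps\,\nu(d\eps)<\infty$. For $\delta>0$, let $T_\delta=\inf\{t:|Z(\zeta;t)|<\delta\}$. Before $T_\delta$, a change of sign needs a jump of size at least $2\delta$, and such jumps are locally finite. Between sign changes, \eqref{Z} is an explicit formula. Hence the solution exists and is unique up to $T_\delta$. It stays in $[-\rho,\rho]$ because $|z-\eps\sgn z|\le\max\{|z|,\eps\}$.

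Let $F(z)=|z|^{-1/2}$. A jump of size $\eps\ge2|z|$ does not increase $F$. By \eqref{nu},
\[
\int\big(F(z-\eps\sgn z)-F(z)\big)^+\nu(d\eps)\le\gamma_2F(z)\int_0^2\big(|1-r|^{-1/2}-1\big)\frac{dr}{r}=CF(z).
\]
The stopped process $F(Z(\zeta;t\wedge T_\delta))$ moves only by jumps, so the compensation formula gives
\[
\E F\big(Z(\zeta;t\wedge T_\delta)\big)\le F(\zeta)+C\int_0^t\E\big[F(Z(\zeta;s))\mathbf 1_{\{s<T_\delta\}}\big]ds .
\]
The right side is finite, and Gronwall's inequality bounds the left side by $e^{Ct}F(\zeta)$. Since $|Z(\zeta;T_\delta)|\le\delta$ by right continuity,
\[
\Prob(T_\delta\le t)\le\delta^{1/2}e^{Ct}|\zeta|^{-1/2}.
\]
Thus $T_\delta\to\infty$ almost surely as $\delta\to0$, which gives the global solution. Finally,
\[
\E\sup_{t\le\ell}|Z(\zeta;t)|^{-1/4}\le1+\int_1^\infty\Prob(T_{x^{-4}}\le\ell)\,dx\le1+e^{C\ell}|\zeta|^{-1/2},
\]
and $|\zeta|\le1$ gives the stated bound.\qed

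\end{document}
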